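# A Short Proof of a Corrected Asymptotic Normality Theorem for the Sieve Instrumental Variables Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horowitz and Lee (2010, Theorem 3.1) state that a sieve nonparametric instrumental variables estimator is jointly asymptotically normal on almost every finite grid. We show that this statement is false as printed and give a short proof of a corrected one for the unconstrained estimator. Under their assumptions, together with a stability bound and a variance lower bound that their proof uses, normality holds in Lebesgue measure over grids. It holds on almost every grid under a summability condition. If the conditional error variance times the instrument density is bounded away from zero, that variance lower bound can be dropped, and the severely ill-posed case is covered. Normality then holds on a grid with nonsingular covariance matrix if and only if the standardized bias vanishes. The proof uses one identity, second moments, and Lyapunov's theorem.

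**JEL Classification Codes:** C13, C14.

**Key words:** Asymptotic normality, ill-posed inverse problem, instrumental variables, sieve estimator.

## 1. Introduction

This paper studies the limiting distribution of a series estimator of $g$ in the model

$$Y=g(X)+U,\qquad E(U|W)=0. \tag{1.1}$$

The regressor $X$ and the instrument $W$ take values in $[0,1]$ and have joint density $f_{XW}$. We observe $n$ independent copies of $(Y,X,W)$.

Estimators for (1.1) include those of Newey and Powell (2003), Hall and Horowitz (2005), and Blundell, Chen, and Kristensen (2007). Horowitz and Lee (2010), hereafter HL, base confidence bands on a joint normality theorem for a sieve estimator. Their proof uses a five-term expansion, five lemmas, and rates imported from Horowitz (2009). Chen and Pouzo (2015) obtain normality of sieve $t$ statistics in general conditional moment models under high-level conditions. Chen and Christensen (2018, Appendix D) give lower-level conditions for (1.1), supported by a theory of convergence rates and by lemmas on random matrices. The last two papers cover more estimators and functionals than we do.

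Our proof has a single remainder term. After $g$ is adjoined to the basis, the estimating equations become one linear identity, which yields both the rate of convergence and the linearization. No rate theorem, expansion of a random inverse, or matrix concentration inequality is needed. An integration over grids then controls the bias and the correlation matrix together.

**We do not prove HL's theorem exactly as printed, because it is false.** Our Theorem 3.1 differs from it in three ways, and Section 4 gives a counterexample for each.

1. HL's proof asserts a lower bound on the variance, citing their Lemma A.4, which gives only an upper bound. We assume the lower bound. Theorem 3.2 offers an alternative for the severely ill-posed case.
2. HL pass from $L_2$ bounds to conclusions at almost every point. We obtain convergence in measure, and almost everywhere under a summability condition.
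3. HL define the estimator with a Sobolev constraint, assert that the constraint is asymptotically slack, and analyze the unconstrained estimator. We work with the unconstrained estimator from the start.

We also state explicitly a stability bound that HL use in their display (A.5). All references to HL are to the 2010 working paper. We have not compared it with the journal version.

Several ingredients are borrowed. Second-moment bounds on sample moment matrices, and normalization of each functional by its own variance, go back at least to Newey (1997); see also Belloni, Chernozhukov, Chetverikov, and Kato (2015). Breunig and Johannes (2009) use the population Galerkin solution and the event that the sample matrix is relatively close to its mean. Lemma A.1 reproves the parts of HL's Lemmas A.1 and A.3 that we need. Our contributions are the reduction to one remainder, the treatment of grids, and the counterexamples.

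Section 2 defines the estimator, Section 3 states the theorems, and Section 4 describes the counterexamples. Section 5 concludes. Appendix A proves the theorems, and Appendix B constructs the counterexamples.

## 2. The Sieve Estimator

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2[0,1]$ norm or the operator norm. Fix an orthonormal basis $\{\psi_j\}$ of $L_2[0,1]$ and a truncation point $J=J_n$. Let $p=(\psi_1,\dots,\psi_J)'$, and let $\Pi$ be the orthogonal projection onto the span of these functions. Define

$$(Ah)(w):=\int_0^1h(x)f_{XW}(x,w)\,dx,\qquad A_n:=\Pi A\Pi,\qquad \rho_n:=\sup_{h=\Pi h\ne0}\frac{\|h\|}{\|Ah\|}.$$

The matrix of $A_n$ is $C:=E[p(W)p(X)']$. Let $\hat C$ be its sample analog. The estimator and its population counterpart are

$$\begin{aligned}
\hat g_n&:=p'\hat\theta,&\hat\theta&:=\hat C^{-1}n^{-1}\sum_{i=1}^np(W_i)Y_i,\\
\bar g_n&:=p'\theta,&\theta&:=C^{-1}E[p(W)Y].
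\end{aligned}\tag{2.1}$$

Set $\hat\theta=0$ if $\hat C$ is singular. The function $\hat g_n$ is the estimator in HL's equation (2.5). Their constrained estimator (2.4) minimizes $|\hat Ct-n^{-1}\sum_ip(W_i)Y_i|$ over $t$ subject to a Sobolev bound $\|p't\|_{H^s}\le C_g$. Our results carry over to it whenever that constraint is slack with probability tending to 1.

## 3. Asymptotic Normality

Define

$$q(x):=(C')^{-1}p(x),\qquad \Omega:=E[U^2p(W)p(W)'],\qquad \sigma_n^2(x):=n^{-1}q(x)'\Omega q(x).$$

HL's influence function $\gamma_n$ equals $Uq(x)'p(W)$, so $\sigma_n$ is the same as theirs.

**Assumption 3.1.** *For some $\delta>0$, the quantities $f_{XW}$, $E(|U|^{2+\delta}|W)$, and $\sup_jE|\psi_j(W)|^{2+\delta}$ are bounded.*

**Assumption 3.2.** *(1) $g\in L_2[0,1]$ and $\|g-\Pi g\|=O(J^{-s})$ for some $s>0$. (2) $\rho_n\|(A-A_n)\Pi\|\to0$. (3) $\rho_n\|A-A_n\|=O(1)$.*

**Assumption 3.3.** *(1) $J^{-s}=o[\rho_n(J/n)^{1/2}]$. (2) $\varepsilon_n:=\rho_nJn^{-1/2}+J^{1/2}n^{-\delta/(4+2\delta)}\to0$.*

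**Assumption 3.4.** *For almost every $x$, the ratio $\sigma_n(x)/\|\sigma_n\|$ is bounded away from $0$ and $\infty$ as $n\to\infty$.*

Assumption 3.3 is HL's Assumptions 3.4 and 3.6(3), and it implies $J\to\infty$. Assumption 3.4 is their Assumption 3.5. Assumptions 3.1 and 3.2(1)–(2) follow from their Assumptions 3.1–3.3 and 3.6. (Their Assumption 3.3 places the range of $A_n$ in a bounded set. We read that set as its linear span.)

Assumption 3.2(3) is the stability bound. It is HL's Assumption 3.2(3) when the exponents there are those governing $\rho_n$, as their display (A.5) requires. On any other reading it is an additional hypothesis.

For a grid $\mathbf x=(x_1,\dots,x_L)$ with $L$ fixed, let $V$ be the matrix with entries $q(x_k)'\Omega q(x_l)/[n\sigma_n(x_k)\sigma_n(x_l)]$. This is HL's $V_g$. Define

$$T_n:=V^{-1/2}\left(\frac{\hat g_n(x_l)-g(x_l)}{\sigma_n(x_l)}\right)_{l\le L},\qquad
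b_n:=\left(\frac{\bar g_n(x_l)-g(x_l)}{\sigma_n(x_l)}\right)_{l\le L},\qquad B_n:=V^{-1/2}b_n.$$

Let $d_n(\mathbf x)$ be the Kolmogorov distance between the law of $T_n$ and $\mathbf N(0,I)$. Set $d_n=1$ if $V$ is singular or undefined. HL's theorem asserts that $d_n\to0$ almost everywhere on $[0,1]^L$.

The variance bound used in HL's proof is

$$\|\sigma_n\|\ge c\rho_n(J/n)^{1/2}\quad\text{for some }c>0\text{ and all large }n. \tag{3.1}$$

Call a sequence $\kappa_n$ *summable in $J$* if $\sum_j\max\{\kappa_n^2:J_n=j\}<\infty$, where the sum is over all sufficiently large values of $J_n$.

**Theorem 3.1.** *Let Assumptions 3.1–3.4 and (3.1) hold. Then $d_n\to0$ in Lebesgue measure on $[0,1]^L$. If*

$$\kappa_n:=\varepsilon_n+J^{-1/2}+J^{-s}/\|\sigma_n\|$$

*is summable in $J$, then $T_n\to_d\mathbf N(0,I)$ on almost every grid.*

*Remark 1.* HL draw their grid at random. If the grid has a density and is independent of the data, convergence in measure gives $Ed_n\to0$. Hence $T_n\to_d\mathbf N(0,I)$ under the joint law of the grid and the data.

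*Remark 2.* Suppose that (3.1) holds, $\rho_n\asymp J^r$, and $J\asymp n^\eta$ with

$$\frac1{2r+2s+1}<\eta<\min\left\{\frac1{2r+2},\frac{\delta}{2+\delta}\right\},$$

as in HL. Then $\kappa_n$ is bounded by a negative power of $J$. It is therefore summable in $J$ when $J_n$ is rounded to a power of 2.

Condition (3.1) fails when the singular values of $C$ decay geometrically. The next theorem does not use it.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold, and let $E(U^2|W=w)f_W(w)\ge c>0$ for almost every $w$, where $f_W$ is the density of $W$.*

*(1) On every grid for which $V$ is nonsingular for all large $n$, $T_n-B_n\to_d\mathbf N(0,I)$. Thus $T_n\to_d\mathbf N(0,I)$ if and only if $B_n\to0$.*

*(2) Suppose also that Assumption 3.4 holds, that $\|V^{-1}\|=O(1)$ on almost every grid, and that $J^{-s}/\|\sigma_n\|\to0$. Then $d_n\to0$ in measure. If $J^{-s}/\|\sigma_n\|$ is summable in $J$, then $d_n\to0$ almost everywhere.*

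Remark 3, at the end of Appendix B, verifies all the conditions of part (2) in a severely ill-posed model.

## 4. Counterexamples

**Proposition 4.1.** *Let $L=1$. Each of the following occurs in a model that satisfies HL's Assumptions 3.1–3.6, Assumptions 3.1–3.4 above, and $E(U^2|W)f_W(W)=1$.*

*(1) The constrained estimator equals $\hat g_n$ with probability tending to 1, but $d_n$ does not tend to $0$ in measure, and $d_n(x)\not\to0$ for almost every $x$.*

*(2) Condition (3.1) holds, but $d_n(x)\not\to0$ for almost every $x$.*

*(3) Condition (3.1) holds, but the constrained estimator $\tilde g_n$ satisfies $\|\tilde g_n-g\|/\|\sigma_n\|\to_p0$.*

Part (1) refutes the printed theorem for both estimators and shows that (3.1) cannot simply be omitted from Theorem 3.1. Part (2) shows that the almost-everywhere conclusion needs a further condition. Part (3) shows that Theorem 3.1 is false for the constrained estimator, whose standardized error can be degenerate.

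## 5. Conclusions

Once its statement is corrected, HL's normality theorem follows from one identity and second-moment bounds. The stochastic error is handled on each grid separately, and integration over grids supplies the conditions needed there. We have not examined HL's results on variance estimation and the bootstrap.

## Appendix A. Proofs

Throughout, $n$ is large and $M$ is a finite constant that may change from line to line.

**Lemma A.1.** *Under Assumption 3.2, $\|C^{-1}\|\le2\rho_n$ and $\|\bar g_n-g\|=O(J^{-s})$.*

*Proof.* If $h=\Pi h$, then $\|A_nh\|\ge\|Ah\|-\|(A-A_n)h\|\ge\|h\|/(2\rho_n)$. This proves the first claim.

By (1.1), $A_n\bar g_n=\Pi Ag$, so $A_n(\bar g_n-\Pi g)=\Pi(A-A_n)(g-\Pi g)$. Therefore

$$\|\bar g_n-g\|\le(1+2\rho_n\|A-A_n\|)\,\|g-\Pi g\|=O(J^{-s}).\qquad\square$$

For a given grid, let $Q$ be the $J\times L$ matrix with columns $q(x_l)/[n^{1/2}\sigma_n(x_l)]$. Then

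$$V=Q'\Omega Q,\qquad T_n-B_n=n^{1/2}V^{-1/2}Q'C(\hat\theta-\theta).$$

**Lemma A.2.** *Let Assumptions 3.1–3.3 hold. If $\varepsilon_n\|QV^{-1/2}\|\to0$ along a sequence of sample sizes, then $T_n-B_n\to_d\mathbf N(0,I)$ along that sequence.*

*Proof.* Append one function to $p$ to obtain an orthonormal vector $\phi=(\phi_1,\dots,\phi_{J+1})'$ whose span contains $g$. Write $\hat g_n-g=\phi'z$, and define

$$\xi:=n^{-1}\sum_ip(W_i)U_i,\qquad D:=n^{-1}\sum_ip(W_i)\phi(X_i)'-E[p(W)\phi(X)'].$$

Since $f_{XW}$ and $E(U^2|W)$ are bounded, every nonrandom $u\in\mathbb R^J$ satisfies

$$\begin{aligned}
nE(u'\xi)^2&=u'\Omega u\le M|u|^2,\\
nE|D'u|^2&\le\sum_{j\le J+1}E\big[(u'p(W))^2\phi_j(X)^2\big]\le MJ|u|^2.
\end{aligned}\tag{A.1}$$

Summing over the coordinate vectors $u$ gives $|\xi|=O_p[(J/n)^{1/2}]$ and $\|D\|=O_p(Jn^{-1/2})$. By Lemma A.1 and Assumption 3.3(2), $\|C^{-1}D\|\le1/2$ with probability tending to 1. We work on this event.

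The matrix $\hat C-C$ consists of the first $J$ columns of $D$, so $\hat C$ is invertible. Also, $E[p(W)\phi(X)']z=C(\hat\theta-\theta)$. The estimating equations $\sum_ip(W_i)[Y_i-\hat g_n(X_i)]=0$ therefore read

$$C(\hat\theta-\theta)=\xi-Dz. \tag{A.2}$$

This identity first gives the rate. We have

$$|z|\le\|\bar g_n-g\|+|\hat\theta-\theta|\le\|\bar g_n-g\|+|C^{-1}\xi|+|z|/2,$$

so Lemma A.1 and Assumption 3.3(1) yield

$$|z|\le2\|\bar g_n-g\|+2|C^{-1}\xi|=O_p[\rho_n(J/n)^{1/2}]. \tag{A.3}$$

It also gives the limit. Fix a unit vector $t\in\mathbb R^L$ and put $v:=QV^{-1/2}t$. Then $v'\Omega v=1$, $\varepsilon_n|v|\to0$, and

$$t'(T_n-B_n)=n^{1/2}v'\xi-n^{1/2}v'Dz.$$

By (A.1) and (A.3), the last term is at most $n^{1/2}|D'v||z|=O_p(|v|\rho_nJn^{-1/2})=o_p(1)$ in absolute value.

The first term is a normalized sum of i.i.d. variables with mean 0 and variance 1. Jensen's inequality gives $|p|^{2+\delta}\le J^{\delta/2}\sum_{j\le J}|\psi_j|^{2+\delta}$. Hence the Lyapunov ratio satisfies

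$$n^{-\delta/2}E|Uv'p(W)|^{2+\delta}\le Mn^{-\delta/2}J^{1+\delta/2}|v|^{2+\delta}\le M(\varepsilon_n|v|)^{2+\delta}\to0.$$

Lyapunov's theorem and the Cramér–Wold device finish the proof. $\square$

*Proof of Theorem 3.1.* Put $\tau:=n\|\sigma_n\|^2$, so that $\tau\ge c^2\rho_n^2J$. Define

$$\Phi_J(\mathbf x):=\sum_l\frac{|q(x_l)|^2}{\tau}+J^{2s}\sum_l[\bar g_n(x_l)-g(x_l)]^2+J\sum_{k\ne l}\frac{[q(x_k)'\Omega q(x_l)]^2}{\tau^2}.$$

This function depends on $n$ only through $J$. By orthonormality and Lemma A.1,

$$\int_0^1[u'q(y)]^2dy=|C^{-1}u|^2\le4\rho_n^2|u|^2.$$

Taking coordinate vectors for $u$ gives $\int|q|^2\le4\rho_n^2J$. Taking $u=\Omega q(x)$, for which $|u|^2\le Mn\sigma_n^2(x)$ by (A.1), gives $\iint[q(x)'\Omega q(y)]^2dx\,dy\le M\rho_n^2\tau$. These bounds and Lemma A.1 show that $\int\Phi_J\le M$.

On any grid whose points satisfy Assumption 3.4, the three terms of $\Phi_J$ give, respectively,

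$$\varepsilon_n^2\|Q\|^2+|b_n|^2+\|V-I\|^2=O(\kappa_n^2\Phi_J).$$

By Lemma A.2, $d_n\to0$ on such a grid along any sequence for which $\kappa_n^2\Phi_J\to0$.

Assumption 3.3 and (3.1) imply $\kappa_n\to0$, so $\kappa_n^2\Phi_J\to0$ in $L_1$. Every subsequence thus has a further subsequence along which $d_n\to0$ almost everywhere. This is convergence in measure.

If $\kappa_n$ is summable in $J$, then $\sum_j\max\{\kappa_n^2:J_n=j\}\Phi_j$ is integrable. Its terms tend to 0 almost everywhere, and so does $\kappa_n^2\Phi_J$. $\square$

*Proof of Theorem 3.2.* Here $u'\Omega u\ge c|u|^2$ for all $u$. Since $(QV^{-1/2})'\Omega(QV^{-1/2})=I$, we have $\|QV^{-1/2}\|^2\le1/c$. Lemma A.2 gives part (1), because $B_n$ is nonrandom.

For part (2), keep only the middle term of $\Phi_J$ and take $\kappa_n=J^{-s}/\|\sigma_n\|$. Then $\int\Phi_J\le M$, and $|B_n|^2=O(\kappa_n^2\Phi_J)$ on almost every grid. The subsequence and summability arguments of the preceding proof apply unchanged. $\square$

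## Appendix B. Proof of Proposition 4.1

**The common design.** Let $k_1,k_2,\dots$ enumerate the positive integers. Take the basis $1,\sqrt2\cos2\pi k_1x,\sqrt2\sin2\pi k_1x,\dots$, with $J=2K+1$ and $K=K_n$. Let $U\sim\mathbf N(0,1)$ be independent of $(X,W)$, and let

$$f_{XW}(x,w)=1+2\sum_j\lambda_j\cos2\pi k_j(x-w),$$

where $\lambda_j=2^{-j-2}$ or $\lambda_j=j^{-3}/4$. This is a positive density with uniform marginals. The operator $A$ is diagonal and injective, and

$$\Omega=I,\qquad\bar g_n=\Pi g,\qquad\rho_n=\lambda_K^{-1},\qquad\|A-A_n\|=\lambda_{K+1},\qquad\sigma_n^2=\frac{1+2\sum_{j\le K}\lambda_j^{-2}}{n}.$$

In particular, $\sigma_n$ does not depend on $x$.

In each example $k_j\le2j$, so $f_{XW}$ has bounded first derivatives. With the geometric $\lambda_j$, its derivatives of every order are bounded. The function $g$ will be continuously differentiable, and we take $s=1$, $\delta=2$, and $C_g>\|g\|_{H^1}$. The requirement $J^2/n\to0$ will be evident. All the assumptions then hold once we check that

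$$\|g-\Pi g\|=O(K^{-1}),\qquad K^{-1}=o[\rho_n(K/n)^{1/2}],\qquad\rho_nKn^{-1/2}\to0. \tag{B.1}$$

By Theorem 3.2(1), normality at $x$ fails unless $B_n(x)\to0$.

Put $N_m:=2^{m^2}$. Let $E_m$ be the set of $x$ whose binary digits in places $m^2+1,\dots,m^2+\lceil\log_2(6m)\rceil$ vanish. These sets involve disjoint digits and have measure at least $1/(12m)$. By the second Borel–Cantelli lemma, almost every $x$ lies in infinitely many of them. On $E_m$,

$$\cos(2\pi kN_mx)\ge1/2\qquad(1\le k\le m). \tag{B.2}$$

**Part (1).** Take $k_j=j$, $\lambda_j=2^{-j-2}$, and $g(x)=\sum_mN_m^{-9/8}\cos2\pi N_mx$. Let $K_n$ be the largest $K$ with $4^KK^{5/2}\le n$. Up to a bounded term, this is the choice in HL's Remark 1(2) with $\alpha_0=3/4$. Then

$$\|g-\Pi g\|=O(K^{-9/8}),\qquad\rho_nn^{-1/2}\asymp\sigma_n\asymp K^{-5/4},$$

so (B.1) holds.

The sequence $K_n$ takes every large integer value. When $K_n=N_m-1$,

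$$g(x)-\Pi g(x)=N_m^{-9/8}[\cos2\pi N_mx+o(1)]$$

uniformly in $x$. Thus $|B_n(x)|$ is at least a constant times $N_m^{1/8}$ on the set $\{|\cos2\pi N_mx|\ge1/2\}$. This set has measure $2/3$ and contains $E_m$. Hence $B_n$ is unbounded at almost every $x$, and it does not tend to 0 in measure along any subsequence of these sample sizes. Both claims about $d_n$ follow.

Finally, $E|C^{-1}\xi|^2=\sigma_n^2$, so (A.3) gives $\|\hat g_n-\Pi g\|=O_p(K^{-9/8})$. This trigonometric polynomial has degree at most $K$, so its $H^1$ norm is $O_p(K^{-1/8})$. Since $\|\Pi g\|_{H^1}\le\|g\|_{H^1}<C_g$, the constraint is slack with probability tending to 1.

**Part (2).** Take $\lambda_j=j^{-3}/4$. For each $m$, put the frequencies $N_m,2N_m,\dots,mN_m$ in positions $N_m^2+1,\dots,N_m^2+m$. Fill the other positions with the remaining integers in increasing order. The displaced frequencies are even and smaller than their positions, so $k_j\le2j$. Let

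$$g(x)=\sum_mN_m^{-2}m^{-1/2}\sum_{k=1}^m\cos2\pi kN_mx.$$

The differentiated series converges uniformly. The $m$th block has norm at most $N_m^{-2}$ and lies in the sieve once $K\ge N_m^2+m$. Hence $\|g-\Pi g\|=O(K^{-1})$.

Let $K_n$ be the largest $K\ge2$ with $K^9(\log K)^{-1/4}\le n$. Then

$$\sigma_n\asymp\rho_n(K/n)^{1/2}\asymp K^{-1}(\log K)^{1/8},$$

so (B.1) and (3.1) hold.

Again $K_n$ takes every large value. When $K_n=N_m^2$ and $x\in E_m$, (B.2) gives

$$g(x)-\Pi g(x)\ge K^{-1}[m^{1/2}/2-o(1)],$$

whereas $\sigma_n\asymp K^{-1}m^{1/4}$. Therefore $B_n(x)$ is unbounded for almost every $x$.

**Part (3).** Take $k_j=j$ and $g=0$, with $\lambda_j$ and $K_n$ as in part (2). Conditions (B.1) and (3.1) hold as before. Write $\tilde g_n=p'\tilde\theta$.

Because 0 is feasible, $|\hat C\tilde\theta|\le2|\xi|$. Because $\|(\hat C-C)C^{-1}\|=o_p(1)$, it follows that $|C\tilde\theta|\le4|\xi|$ with probability tending to 1.

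Fix $\eta\in(0,1)$. Use this inequality for the frequencies up to $\eta K$, and the Sobolev constraint for the others. This gives

$$\|\tilde g_n\|\le16\eta^3K^3|\xi|+\frac{C_g}{2\pi\eta K}.$$

Here $K^3|\xi|=O_p(\sigma_n)$ and $K^{-1}=o(\sigma_n)$. Since $\eta$ is arbitrary, $\|\tilde g_n\|=o_p(\sigma_n)$. $\square$

*Remark 3.* Keep the design and $K_n$ of part (1), but let $g$ satisfy $\|g-\Pi g\|=O(J^{-2})$ and take $s=2$. Then $J^{-s}/\sigma_n\asymp K^{-3/4}$ is summable in $J$. For distinct $x_1,\dots,x_L\in[0,1)$, invertibility of the Vandermonde matrix gives

$$n\sigma_n^2\,t'Vt\ge\sum_{k=K-L+1}^{K}\lambda_k^{-2}\Big|\sum_lt_le^{2\pi ikx_l}\Big|^2\ge c(\mathbf x)\,4^K|t|^2$$

with $c(\mathbf x)>0$. Since $n\sigma_n^2\asymp4^K$, we have $\|V^{-1}\|=O(1)$. Theorem 3.2(2) therefore gives normality on almost every grid in this severely ill-posed model.
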